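\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newcommand{\ES}{$m$-\textsc{Exact-Sparse}}
\newcommand{\ps}[1]{\langle #1\rangle}
\newcommand{\one}{\mathbf{1}}
\newcommand{\xm}{x_{\min}}
\newcommand{\xM}{x_{\max}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A Sharp Exact Recovery Threshold for the Frank-Wolfe Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Frank-Wolfe algorithm for the \ES{} problem without assuming incoherence. For a random dictionary of $n$ atoms in dimension $d$, and a radius at or slightly above the $l_1$ norm of the solution, we prove a sharp threshold at $d=2m\log n$. Above it, none of the infinitely many iterations picks a wrong atom and the iterates converge to the sparse solution, exponentially fast if the radius exceeds its norm. Below it, a wrong atom is picked. We also prove that for any dictionary, when the radius equals the norm and Basis Pursuit recovers the signal, only $O(\log k)$ of the first $k$ iterations pick a wrong atom. This order is optimal, and the squared residual is then exactly of order $1/k$.
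\end{abstract}

\section{Introduction}

A signal is $m$-sparse in a dictionary if it is a linear combination of $m$ atoms. The \ES{} problem asks for these atoms and their coefficients $x^*$. A greedy algorithm selects one atom per iteration, so the first question about it is whether the selected atoms belong to the support of $x^*$.

Tropp \cite{T04} and Gribonval and Vandergheynst \cite{GV06} showed that this holds for Orthogonal Matching Pursuit (OMP) and Matching Pursuit when $m<\frac12(\mu^{-1}+1)$, where $\mu$ is the coherence. Cherfaoui, Emiya, Ralaivola and Anthoine \cite{C18,C19} proved the same for the Frank-Wolfe algorithm \cite{FW56} on the $l_1$ ball of radius $\beta$, with exponential convergence when $\beta>\|x^*\|_1$. For $n$ random atoms in dimension $d$, the coherence condition needs $d$ of order $m^2\log n$. Tropp's exact recovery condition, which can replace it, still needs $d$ of order at least $m^2$. The experiments in \cite{C19} left two questions open: how large can $m$ really be, and is $\beta>\|x^*\|_1$ necessary for exponential convergence?

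For OMP and a fixed signal, Tropp and Gilbert \cite{TG07} showed that $d$ of order $m\log n$ is enough. Fletcher and Rangan \cite{FR12} lowered this to $2m\log n$, which is Wainwright's threshold for the Lasso \cite{W09}. These proofs use the orthogonal projections that make OMP stop after $m$ steps. The Frank-Wolfe algorithm does not stop in general, so a union bound over its iterations diverges. Controlling a finite number of iterations does not give exact recovery either: for a redundant dictionary and $\beta>\|x^*\|_1$, the relaxed problem has a continuum of solutions.

In this paper we control the whole run. We show that the zigzagging of the algorithm drives the residual into a narrow cone, which it never leaves. We also show that the earlier part of the run visits very few directions. Two sets of results follow from this description of the dynamics.
\begin{itemize}
\item For random dictionaries, both conclusions of \cite{C18} hold at every iteration once $d$ exceeds $2m\log n$ by a constant factor, provided that $\beta$ is not too far above $\|x^*\|_1$ (Theorem~\ref{th:main}). The constant $2$ is sharp (Theorem~\ref{th:converse}).
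\item For any dictionary and $\beta=\|x^*\|_1$, whenever Basis Pursuit recovers $x^*$, only $O(\log k)$ of the first $k$ iterations pick a wrong atom (Theorem~\ref{th:log}). This order is attained (Proposition~\ref{prop:ex}). The squared residual is of order $1/k$, with explicit constants, so exponential convergence does require $\beta>\|x^*\|_1$ (Theorem~\ref{th:rate}).
\end{itemize}

The face identification results that we know for Frank-Wolfe methods, such as \cite{GM86,G20}, assume strict complementarity. This fails here, since the gradient vanishes at $x^*$. The classical lower bound for a solution on a face \cite{CC68} is $\Omega(1/(k\log^{2+\delta}k))$ for infinitely many $k$; see the account in \cite{P26}. The exact asymptotic error on a triangle was computed in \cite{LCR26}.

\section{The problem and the algorithm}

\subsection{The \ES{} problem}

Let $\Phi=[\varphi_1,\dots,\varphi_n]\in\mathbb R^{d\times n}$ have unit-norm columns, and let $y=\Phi x^*$, where the support $S$ of $x^*$ has $m\ge2$ elements. Changing the sign of an atom changes neither the residuals of the algorithm nor the law of our random dictionaries. We therefore assume that $x^*(i)>0$ for $i\in S$. The relaxed problem is
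\begin{equation}\label{eq:pb}
\argmin_{x\in\mathbb R^n}\ \tfrac12\|y-\Phi x\|^2\quad\text{s.t. }\|x\|_1\le\beta,
\end{equation}
where $\|\cdot\|$ is the Euclidean norm. Let $\xm$ and $\xM$ be the smallest and largest nonzero coefficients of $x^*$, and set
\[
\beta^*=\|x^*\|_1,\qquad \Delta=\frac{\xM}{\xm},\qquad \kappa=\Delta\,\frac{\max(\beta-\beta^*,0)}{\xm}.
\]
We call $\beta^*$ the critical radius. The number $\kappa$ measures by how much $\beta$ exceeds it. The submatrix of the atoms indexed by $S$ is $\Phi_S$. The letter $C$ denotes absolute constants.

\subsection{The Frank-Wolfe algorithm}

Algorithm~\ref{algo} is the algorithm analyzed in \cite{C18} for Problem~\eqref{eq:pb}.

\begin{algorithm}[h]
\KwData{$y$, $\Phi$, $\beta>0$.}
$x_0=0$\\
\For{$k=0,1,2,\dots$}{
$r_k=y-\Phi x_k$\\
$i_k=$ the smallest index $i$ maximizing $|\ps{\varphi_i,r_k}|$\\
$s_k=\beta\sign(\ps{\varphi_{i_k},r_k})e_{i_k}$\\
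$\gamma_k=\argmin_{\gamma\in[0,1]}\|r_k-\gamma\Phi(s_k-x_k)\|$\\
$x_{k+1}=x_k+\gamma_k(s_k-x_k)$}
\caption{Frank-Wolfe algorithm}\label{algo}
\end{algorithm}

Write $z_k=\Phi x_k$, $v_k=\Phi s_k$ and $P=\conv\{\pm\beta\varphi_i\}$. The gap is
\begin{equation}\label{eq:gap}
g_k=\ps{r_k,v_k-z_k}=\max_{v\in P}\ps{r_k,v-z_k}=\|r_k\|^2+\beta\|\Phi^tr_k\|_\infty-\ps{y,r_k}.
\end{equation}
If $g_k=0$, then $x_k$ is optimal and the algorithm stops. In that case we keep $x_j=x_k$ and $\gamma_j=0$ for $j\ge k$. Otherwise $\gamma_k=\min(1,g_k/\|v_k-z_k\|^2)$, so that
\begin{gather}
r_{k+1}=(1-\gamma_k)r_k+\gamma_k(y-v_k),\label{eq:rec}\\
\|r_{k+1}\|^2\le\|r_k\|^2-\gamma_kg_k,\qquad \|r_{k+1}-r_k\|\le \frac{g_k}{\|v_k-z_k\|}.\label{eq:desc}
\end{gather}
If $\beta\ge\beta^*$, then $g_k\le2\beta\|y\|\le4\beta^2$, hence $\gamma_k\ge g_k/(4\beta^2)$. Since $\ps{y,r_k}\le\beta^*\|\Phi^tr_k\|_\infty$, we obtain, as in \cite{BT04},
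\begin{equation}\label{eq:lin}
\|r_{k+1}\|^2\le\|r_k\|^2-\frac1{4\beta^2}\Big(\|r_k\|^2+(\beta-\beta^*)\|\Phi^tr_k\|_\infty\Big)^2 .
\end{equation}
In particular, $r_k\to0$ when $\beta\ge\beta^*$.

\section{Recovery property and convergence rate for random dictionaries}

In this section a random dictionary has independent atoms, uniform on the unit sphere of $\mathbb R^d$. The vector $x^*$ is fixed. Theorem~\ref{th:main} is our main result, and Theorem~\ref{th:converse} shows that its leading term cannot be improved.

\begin{Theorem}\label{th:main}
There is an absolute constant $C$ with the following property. Let $\Phi$ be a random dictionary, $\beta>0$ and $0<\delta<1$. Suppose that
\begin{equation}\label{eq:cond}
\sqrt d\ \ge\ (\sqrt m+3)\sqrt{2\log(3n/\delta)}+C\sqrt{m\big(\kappa+\log\log(8m\Delta)\big)} .
\end{equation}
Then, with probability at least $1-\delta$, Algorithm~\ref{algo} picks $i_k\in S$ at every iteration. If $\beta\ge\beta^*$, then on the same event $x_k\to x^*$ and, for all $k\ge0$,
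\[
\|r_{k+1}\|^2\le\Big(1-\frac{(1-\beta^*/\beta)^2}{16m}\Big)\|r_k\|^2,\qquad \|x_k-x^*\|\le2\|r_k\|.
\]
\end{Theorem}

If $m\to\infty$ and $\kappa+\log\log(8m\Delta)=o(\log n)$, the probability tends to $1$ as soon as $d\ge c\,m\log n$ for a constant $c>2$. For example, when the coefficients are $\pm1$, this applies to every radius $\beta\le m+o(\log n)$.

The proof bounds the Gaussian width $w(T)=\mathbb E\sup_{u\in T}|\ps{G,u}|$ of the set of residual directions. Here $G$ is a standard Gaussian vector. We use three standard facts \cite{DS01,V18}, in which $T$ is a set of unit vectors and $s>0$.
\begin{itemize}
\item[(G1)] $w(T)\le1+C\int_0^2\sqrt{\log \mathcal N(T,t)}\,dt$, where $\mathcal N(T,t)$ is the covering number at radius $t$.
\item[(G2)] $\mathbb P\big(\sup_{u\in T}|\ps{G,u}|>w(T)+s\big)\le e^{-s^2/2}$.
\item[(G3)] For a $d\times p$ standard Gaussian matrix with $p\le d$, each of the inequalities $\sigma_{\min}\ge\sqrt d-\sqrt p-s$ and $\sigma_{\max}\le\sqrt d+\sqrt p+s$ fails with probability at most $e^{-s^2/2}$.
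\end{itemize}
The first lemma treats the beginning of the run. Its bound involves no dimension.

\begin{Lemma}\label{lem:entropy}
Let $\Phi$ be any dictionary, $R=2\max(\beta,\beta^*)$ and $0<\varepsilon\le R/3$. Then $T_\varepsilon=\{r_k/\|r_k\|:\|r_k\|\ge\varepsilon\}$ satisfies
\[
w(T_\varepsilon)\le C\sqrt{1+\log\log(R/\varepsilon)}.
\]
\end{Lemma}

\begin{proof}
For $k\le l$ we have $z_l=z_k+\lambda(v-z_k)$, with $v\in P$ and $\lambda=1-\prod_{j=k}^{l-1}(1-\gamma_j)$. Therefore
\begin{equation}\label{eq:holder}
\|r_l-r_k\|^2=\|r_l\|^2-\|r_k\|^2+2\ps{r_k,z_l-z_k}\le2g_k\min\Big(1,\sum_{j=k}^{l-1}\gamma_j\Big).
\end{equation}
Fix $0<\theta\le\frac12$. We mark some iterations, starting with $0$. If $k$ is marked, the next marked iteration is the first $l>k$, if there is one, such that
\[
\text{(i) }\ \|r_l\|^2<(1-\theta^2)\|r_k\|^2,\qquad\text{or}\qquad\text{(ii) }\ g_k>\theta^2\|r_k\|^2\ \text{ and }\ g_l<g_k/2 .
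\]
Let $k$ be marked and let $l\ge k$ precede the next mark. If $g_k\le\theta^2\|r_k\|^2$, then \eqref{eq:holder} gives $\|r_l-r_k\|^2\le2\theta^2\|r_k\|^2$. Otherwise $g_j\ge g_k/2$ for $k\le j\le l$, and \eqref{eq:holder} and \eqref{eq:desc} give
\[
\|r_l-r_k\|^2\le4\sum_{j=k}^{l-1}\gamma_jg_j\le4\big(\|r_k\|^2-\|r_l\|^2\big)\le4\theta^2\|r_k\|^2 .
\]
So the directions of the marked residuals of norm at least $\varepsilon$ form a $4\theta$-net of $T_\varepsilon$.

Put $\Lambda=\log(R/\varepsilon)$. At most $2\Lambda/\theta^2$ of these marks come from rule (i). Since $g_k\le R^2$ for all $k$, at most $1+2\log_2(R/(\theta\varepsilon))$ consecutive ones come from rule (ii). Thus $\mathcal N(T_\varepsilon,4\theta)\le C\Lambda^2\theta^{-3}$, and (G1) concludes.
\end{proof}

The second lemma treats the rest of the run. Following \cite{TG07}, we consider the \emph{restricted run}, which is Algorithm~\ref{algo} applied with $\Phi_S$ in place of $\Phi$. Let
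\[
\eta=\Phi_S(\Phi_S^t\Phi_S)^{-1}\one,\qquad \nu=\eta/\|\eta\|.
\]
The vector $\eta$ was used by Fuchs \cite{F04} to certify $l_1$ recovery. It is normal to the simplex $\conv\{\beta\varphi_i:i\in S\}$.

\begin{Lemma}\label{lem:cone}
Let $\bar\kappa=\max(\kappa,1)$ and $\varepsilon=\xm/(4\Delta\sqrt m)$. Suppose that the singular values of $\Phi_S$ lie in $[\frac12,2]$ and that $\bar\kappa\le10^{-7}m$. Then the restricted run has the following properties.
\begin{itemize}
\item[(a)] If $0<\|r_k\|<\varepsilon$, then $\big\|r_k/\|r_k\|-\nu\big\|^2\le C\bar\kappa/m$.
\item[(b)] If $\beta\ge\beta^*$, some $r_j\ne0$ satisfies $m\|\Phi_S^tr_j\|_\infty\le\big(\|\Phi_S\one\|+72\sqrt{\bar\kappa}\big)\|r_j\|$.
\end{itemize}
\end{Lemma}

\begin{proof}
We have $\sqrt m/2\le\|\eta\|\le2\sqrt m$. Define
\[
b=\frac{\beta-\beta^*}{\|\eta\|},\qquad t_k=\ps{\nu,r_k},\qquad q_k=t_k+b=\frac{\beta-\sum_ix_k(i)}{\|\eta\|}\ge0 .
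\]
Since $\sum_is_k(i)\le\beta$,
\begin{equation}\label{eq:q}
q_{k+1}\ge(1-\gamma_k)q_k .
\end{equation}
Let $b_-=\max(-b,0)$. As $\|r_k\|\ge t_k\ge-b$, we have $\|r_k\|\ge b_-$ for all $k$. There is nothing to prove if $b_-\ge\varepsilon$. So we assume that $b_-<\varepsilon$, which implies $\beta\ge\beta^*/2$. Set
\[
\rho=\frac{\sqrt m\,\xm}{16},\qquad Q=\frac{8\bar\kappa\,\xm}{\Delta\|\eta\|},\qquad \zeta=\frac{36Q}{\rho}.
\]
Then $\varepsilon\le Q/8$, $|b|\le Q/8$, $Q<q_0$, $Q\le256\rho\bar\kappa/m$ and $\zeta\le\frac12$. Moreover, every $v=\pm\beta\varphi_i$ with $i\in S$ satisfies
\begin{equation}\label{eq:far}
\|y-v\|\ge\tfrac12\sqrt{m-1}\,\xm\ge5\rho .
\end{equation}

\emph{Step 1: lower bounds on the gap.} Let $r_k\neq0$, $\omega=\|\Phi_S^tr_k\|_\infty$ and $a_k=\omega\one-\Phi_S^tr_k$. The entries of $a_k$ lie in $[0,2\omega]$. The vector $\omega\eta-r_k$ is in the range of $\Phi_S$, and $\Phi_S^t(\omega\eta-r_k)=a_k$. Hence $\|\omega\eta-r_k\|\le2\|a_k\|$. In particular, $\omega\|\eta\|\le\|r_k\|+2\|a_k\|_1$. By \eqref{eq:gap} and $b_-\le\xm/4$,
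\[
g_k=\|r_k\|^2+b\,\omega\|\eta\|+\sum_{i\in S}x^*(i)a_k(i)\ \ge\ \|r_k\|\big(\|r_k\|-b_-\big)+\tfrac12\xm\|a_k\|_1 .
\]
Furthermore,
\[
2\omega\|\eta\|\big(\|r_k\|-t_k\big)\le\|\omega\eta-r_k\|^2\le4\|a_k\|^2\le8\omega\|a_k\|_1 .
\]
We deduce the following bounds, which also hold if $r_k=0$:
\begin{equation}\label{eq:gaplow}
g_k\ge\|r_k\|^2-\varepsilon\|y\|,\qquad g_k\ge\tfrac12\xm\|a_k\|_1\ge\rho\big(\|r_k\|-t_k\big).
\end{equation}

\emph{Step 2: an invariant set.} Let $\psi(r)=(1-\zeta)\|r\|-\ps{\nu,r}$ and
\[
\mathcal K=\{r:\ \|r\|\le2Q,\ \psi(r)\le0\}.
\]
We show that $r_k\in\mathcal K$ implies $r_{k+1}\in\mathcal K$. The norm does not increase, so only $\psi$ has to be checked. Note that $q_k\le3Q$.

If $g_k\ge12Q\|r_k\|$, then \eqref{eq:desc} gives $\|r_{k+1}\|\le\|r_k\|-6Q\gamma_k$, and \eqref{eq:q} gives $t_{k+1}\ge t_k-3Q\gamma_k$. As $\zeta\le\frac12$, we get $\psi(r_{k+1})\le\psi(r_k)\le0$.

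If $g_k<12Q\|r_k\|$, then \eqref{eq:gaplow} gives $\psi(r_k)\le-\frac23\zeta\|r_k\|$. By \eqref{eq:far}, $\|v_k-z_k\|\ge5\rho-2Q\ge\rho$, so \eqref{eq:desc} gives $\|r_{k+1}-r_k\|\le\frac13\zeta\|r_k\|$. Since $\psi$ is $2$-Lipschitz, $\psi(r_{k+1})\le0$.

\emph{Step 3: the run enters $\mathcal K$.} As long as $q_k\ge Q/4$, we have $\|r_k\|\ge t_k\ge Q/8\ge\varepsilon$. We may thus assume that there is a first index $l$ with $q_l<Q/4$. It does exist when $\beta\ge\beta^*$, because then $q_k\to b$.

Let $k-1$ be the last index before $l$ with $q_{k-1}>Q$, and put $\pi_j=\prod_{i<j}(1-\gamma_i)$. By induction, \eqref{eq:desc} and the first bound in \eqref{eq:gaplow} give
\[
\|r_j\|^2\le\pi_j\|y\|^2+\varepsilon\|y\|\qquad\text{for all }j.
\]
By \eqref{eq:q}, $\pi_k\le Q/q_0\le16\bar\kappa\xm/(\Delta\beta^*)$. Since $\|y\|^2\le4\beta^*\xM\le4m\xM^2$, we have $\pi_k\|y\|^2\le64\bar\kappa\xm^2$ and $\varepsilon\|y\|\le\xm^2/2$. Using the last display for $j=k$ and $j=k-1$, we find
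\begin{equation}\label{eq:small}
\max\big(\|r_k\|,\ (1-\gamma_{k-1})\|r_{k-1}\|\big)\le9\sqrt{\bar\kappa}\,\xm\le\rho/20 .
\end{equation}
With \eqref{eq:rec} and \eqref{eq:far}, this gives $\gamma_{k-1}\le\frac12$. Hence $q_k>Q/2>2q_l$. It follows that $k<l$ and, by \eqref{eq:q},
\begin{equation}\label{eq:sum}
\sum_{j=k}^{l-1}\gamma_j>\frac12 .
\end{equation}
For $k\le j<l$ we have $Q/8\le t_j\le9Q/8$, and \eqref{eq:desc} gives
\begin{equation}\label{eq:tel}
\gamma_j\,\frac{g_j}{\|r_j\|}\le2\big(\|r_j\|-\|r_{j+1}\|\big).
\end{equation}
Suppose that none of these $r_j$ is in $\mathcal K$. By \eqref{eq:gaplow}, $g_j/\|r_j\|\ge7\rho/16$ when $\|r_j\|>2Q$, and $g_j/\|r_j\|\ge\zeta\rho=36Q$ when $\|r_j\|\le2Q$. Summing \eqref{eq:tel} over each of these two ranges yields
\[
\sum_{j=k}^{l-1}\gamma_j\le\frac{32\|r_k\|}{7\rho}+\frac{4Q}{36Q}\le\frac8{35}+\frac19<\frac12,
\]
which contradicts \eqref{eq:sum}. So $r_j\in\mathcal K$ for all $j\ge l$. A nonzero $r\in\mathcal K$ satisfies $\|r/\|r\|-\nu\|^2\le2\zeta$, and (a) follows.

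Finally, by \eqref{eq:sum} and \eqref{eq:tel}, some $j\in[k,l)$ has $g_j\le4\|r_k\|\|r_j\|$. By \eqref{eq:gaplow} and \eqref{eq:small}, $\|a_j\|_1\le72\sqrt{\bar\kappa}\|r_j\|$. Since $m\|\Phi_S^tr_j\|_\infty=\ps{\Phi_S\one,r_j}+\|a_j\|_1$, this proves (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Let $T$ be the set of directions of all the nonzero residuals of the restricted run. It depends only on $\Phi_S$, and it lies in a subspace of dimension $m$. We claim that if the singular values of $\Phi_S$ are in $[\frac12,2]$, then
\[
w(T)\le w_0:=C\sqrt{\kappa+\log\log(8m\Delta)} .
\]
If $\bar\kappa>10^{-7}m$, this follows from $w(T)\le\sqrt m$. Otherwise $\beta\le2\beta^*$, and the number $\varepsilon$ of Lemma~\ref{lem:cone} satisfies $3\le R/\varepsilon\le(8m\Delta)^2$. Lemma~\ref{lem:entropy} bounds $w(T_\varepsilon)$. By Lemma~\ref{lem:cone}(a), the rest of $T$ is within distance $C\sqrt{\bar\kappa/m}$ of $\nu$, so its width is at most $1+C\sqrt{\bar\kappa}$. The claim follows.

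Write $\varphi_j=G_j/\|G_j\|$ with independent standard Gaussian vectors $G_j$. Put $s=\sqrt{2\log(3n/\delta)}$ and $\iota=(\sqrt m+s)/\sqrt d$. For a suitable constant, \eqref{eq:cond} implies
\begin{equation}\label{eq:iota}
(1-3\iota)\sqrt d>\sqrt m\,(w_0+s),
\end{equation}
and in particular $\iota<\frac13$. Apply (G3) to the matrix $[G_i]_{i\in S}$ and to each of its columns. Outside an event of probability $(2m+2)e^{-s^2/2}$, the singular values of $\Phi_S$ lie in $[\frac{1-\iota}{1+\iota},\frac{1+\iota}{1-\iota}]\subset[\frac12,2]$.

Condition on such a $\Phi_S$. By (G2) and (G3), outside an event of probability $2(n-m)e^{-s^2/2}$, all $j\notin S$ and all $u\in T$ satisfy
\[
|\ps{\varphi_j,u}|\le\frac{w_0+s}{(1-\iota)\sqrt d}<\frac{1-\iota}{(1+\iota)\sqrt m}\le\|\Phi_S^tu\|_\infty .
\]
The middle inequality follows from \eqref{eq:iota} and $(1-3\iota)(1+\iota)\le(1-\iota)^2$. By induction on $k$, Algorithm~\ref{algo} then coincides with the restricted run. The total probability of failure is at most $(2n+2)e^{-s^2/2}\le\delta$.

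On the good event, $x_k$ is supported on $S$. Hence $\|x_k-x^*\|\le2\|r_k\|$ and $\|\Phi^tr_k\|_\infty\ge\|r_k\|/(2\sqrt m)$. The remaining statements follow from \eqref{eq:lin}.
\end{proof}

\begin{Theorem}\label{th:converse}
Let $\Phi$ be a random dictionary and fix $0<c<2$. Suppose that $m\to\infty$, $n\ge2m$, $\beta\ge\beta^*$, $\kappa=o(m)$ and $36m\le d\le c\,m\log n$. Then, with probability tending to $1$, Algorithm~\ref{algo} picks an atom outside $S$.
\end{Theorem}

\begin{proof}
Use (G3) as above with $s=\sqrt m$, so that $\iota\le\frac13$. With probability tending to $1$, the singular values of $\Phi_S$ lie in $[\frac12,2]$. The variable $\|\Phi_S\one\|^2$ has mean $m$ and variance $2m(m-1)/d\le m$. By Lemma~\ref{lem:cone}(b), with probability tending to $1$, the restricted run has a nonzero residual whose direction $u$ satisfies $\|\Phi_S^tu\|_\infty\le\theta$, where $\theta=(1+o(1))/\sqrt m$.

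The vector $u$ can be chosen as a function of $\Phi_S$. Given $\Phi_S$, the variables $\ps{\varphi_j,u}^2$ for $j\notin S$ are independent. Each has the law of $Z^2/(Z^2+Y)$, where $Z$ is standard normal and $Y$ is an independent chi-square variable with $d-1$ degrees of freedom. Since $\mathbb P(Y\le d)\ge\frac12$,
\[
\mathbb P\big(|\ps{\varphi_j,u}|>\theta\ \big|\ \Phi_S\big)\ge\tfrac12\,\mathbb P\Big(Z^2>\frac{d\theta^2}{1-\theta^2}\Big)\ge n^{-c/2-o(1)} .
\]
There are at least $n/2$ such indices, so one of them has $|\ps{\varphi_j,u}|>\theta$ with probability tending to $1$. If Algorithm~\ref{algo} has not left $S$ earlier, it reaches this residual and leaves $S$ there.
\end{proof}

The two theorems locate the threshold at $d=2m\log n$ for radii at or slightly above $\beta^*$. When $\beta$ is a fixed multiple of $\beta^*$ greater than $1$, $\kappa$ is of order at least $m$ and \eqref{eq:cond} is quadratic in $m$ again. We do not know whether a dependence on $\kappa$ is necessary.

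\section{Recovery property and convergence rate at the critical radius}

Below the threshold wrong atoms are picked, but Basis Pursuit can still succeed. We now show that the wrong picks are then very rare. In this section $\Phi$ is any dictionary, $\beta=\beta^*$, and we assume:
\begin{center}
(BP)\quad $x^*$ is the unique minimizer of $\|x\|_1$ subject to $\Phi x=y$.
\end{center}
This says exactly that $x^*$ is the only solution of \eqref{eq:pb}. By \cite[Theorem 4.30]{FR13}, (BP) holds if and only if $\Phi_S$ is injective and there are $\xi\in\mathbb R^d$ and $\vartheta\in[0,1)$ with $\Phi_S^t\xi=\one$ and $|\ps{\varphi_j,\xi}|\le\vartheta$ for $j\notin S$. We fix such a pair and define
\[
\chi=\max\Big(\frac{2\beta^*}{\sigma_{\min}(\Phi_S)\,\xm},\ \frac{2\|\xi\|}{1-\vartheta}\Big)\ge4 .
\]
A point $v=\pm\beta\varphi_i$ is \emph{correct} if $i\in S$ and its sign is that of $x^*(i)$. It is \emph{wrong} otherwise. Let $M_k$ be the number of $j<k$ such that $v_j$ is wrong.

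\begin{Theorem}\label{th:log}
If $\beta=\beta^*$ and (BP) holds, then $M_k\le C\chi^4\log(k+1)$ for all $k\ge0$.
\end{Theorem}

The proof inverts the residual, which turns the algorithm into a perceptron-like iteration. A duality between these two kinds of algorithms is described in \cite{LT13}. We then use an error bound of Hoffman type \cite{H52}, a boundedness argument in the spirit of \cite{BL70}, and a count in the spirit of \cite{N62}.

\begin{proof}
Rescale so that $2\beta=1$. The letter $p$ ranges over the vectors $y-v$ with $v=\pm\beta\varphi_i$, and we call $p$ correct or wrong with $v$. The correct vectors span $L=\{\Phi_Sc:\sum_ic(i)=0\}$. We write $u=u^L+u^\perp$ for the decomposition along $L$ and $L^\perp$, and we put $\hat\xi=\xi/\|\xi\|\in L^\perp$.

By the definition of $\chi$, the simplex whose vertices are the correct $p$ contains the centered ball of radius $1/\chi$ of $L$. Also $\ps{\hat\xi,y}\ge1/\chi$, and $\ps{\hat\xi,p}\ge1/\chi$ for every wrong $p$. In particular, $1/\chi\le\|p\|\le1$ for all $p$. Define
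\[
h(u)=\max_p\,(-\ps{u,p}),\qquad N=\{u:\ps{u,p}\ge0\text{ for all }p\},\qquad D(u)=\dist(u,N).
\]
The ball gives $\|u^L\|\le\chi h(u)$, so $N\subset L^\perp$. It also gives $\ps{u^\perp,p}\ge-(1+\chi)h(u)$, so $u^\perp+\chi(1+\chi)h(u)\hat\xi\in N$. With $\Gamma=2\chi^2$, we obtain
\begin{equation}\label{eq:hoff}
\|u^L\|\le D(u),\qquad -\ps{u,p}\le\|p\|D(u),\qquad D(u)\le\Gamma h(u).
\end{equation}

\emph{Step 1: inversion.} Let $p_k=y-v_k$. We have $\ps{r_k,p_k}=-h(r_k)\le0$, so $\|r_k-p_k\|^2>\ps{r_k,r_k-p_k}=g_k$ and $\gamma_k<1$. By \eqref{eq:rec}, $\ps{\hat\xi,r_k}>0$ for all $k$. Thus $r_k\ne0$, and the run never stops. The line search makes $r_{k+1}$ orthogonal to $r_k-p_k$, which gives $\ps{r_{k+1},r_k}=\ps{r_{k+1},p_k}=\|r_{k+1}\|^2$. Put
\[
u_k=r_k/\|r_k\|^2,\qquad U_k=\|u_k\|^2,\qquad h_k=h(u_k),\qquad D_k=D(u_k).
\]
Then, for some $\alpha_k,\tau_k>0$,
\begin{equation}\label{eq:inv}
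u_{k+1}=\alpha_ku_k+\tau_kp_k,\qquad \ps{u_{k+1},p_k}=1,\qquad\ps{u_{k+1},u_k}=U_k .
\end{equation}
Let $H_k=\alpha_kh_k$. Taking the inner products of the first identity with $p_k$, $u_k$ and $u_{k+1}$, we get
\begin{equation}\label{eq:ids}
\tau_k\|p_k\|^2=1+H_k,\qquad\alpha_k=1+\frac{\tau_kh_k}{U_k},\qquad U_{k+1}=\alpha_kU_k+\tau_k .
\end{equation}
So $\tau_k\ge1$, $\alpha_k\ge1$ and $U_k\ge k$. If $w$ is the projection of $u_k$ on the cone $N$, then $\ps{w,p_k}\ge0$, and expanding $\|u_{k+1}-\alpha_kw\|^2$ gives
\begin{equation}\label{eq:D}
D_{k+1}^2\le\alpha_k^2D_k^2+\tau_k(1-H_k)=\alpha_k^2D_k^2+\frac{1-H_k^2}{\|p_k\|^2}.
\end{equation}

\emph{Step 2: polynomial growth.} Let $\Pi_k=\alpha_0\cdots\alpha_{k-1}$. If $H_k>2$, then $\tau_k(1-H_k)\le-\tau_k\alpha_kD_k/(2\Gamma)$ by \eqref{eq:hoff}, hence $D_{k+1}\le\alpha_kD_k-\tau_k/(4\Gamma)$. If $H_k\le2$, then $\tau_k\le3\chi^2$ and $D_{k+1}\le\alpha_kD_k+\chi$. In both cases, $Y_k=U_k+4\Gamma D_k$ satisfies $Y_{k+1}\le\alpha_kY_k+9\chi^3$. Since $\|u_0\|\le\chi$, we also have $Y_0\le9\chi^3$. Therefore $U_k\le9\chi^3(k+1)\Pi_k$.

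On the other hand, $\sqrt{U_k}\ge\ps{\hat\xi,u_k}\ge\Pi_k/\chi$ by \eqref{eq:inv}. Together these give
\begin{equation}\label{eq:poly}
\Pi_k\le9\chi^5(k+1),\qquad\sqrt{U_k}\le9\chi^4(k+1).
\end{equation}

\emph{Step 3: $D_k$ is bounded.} Let $K_0=\lceil24\Gamma^2\rceil$. When $H_j>2$, \eqref{eq:D} and \eqref{eq:hoff} give $D_{j+1}^2\le\alpha_j^2D_j^2\big(1-\frac3{4\Gamma^2}\big)$. So if $H_j>2$ for all $K_0\le j\le k$, then
\[
2<H_k\le\alpha_kD_k\le\Pi_{k+1}\sqrt{U_{K_0}}\,\exp\Big(-\frac{3(k-K_0)}{8\Gamma^2}\Big).
\]
By \eqref{eq:poly}, there must be an index $K$ with $K_0\le K\le C\chi^4\log\chi$ and $H_K\le2$. Then $D_K\le2\Gamma$. We claim that
\begin{equation}\label{eq:bounded}
D_k^2\le6\Gamma^2\le U_k/4\qquad\text{for all }k\ge K.
\end{equation}
The second inequality follows from $U_k\ge K_0$. If \eqref{eq:bounded} holds at $k$, then
\[
(\alpha_k^2-1)D_k^2\le2\alpha_k(\alpha_k-1)U_k/4=\tau_kH_k/2,
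\]
so $D_{k+1}^2\le D_k^2+\tau_k(1-H_k/2)$. If $H_k>2$, this is at most $D_k^2$. Otherwise it is at most $4\Gamma^2+3\chi^2\le6\Gamma^2$. This proves the claim.

For $k\ge K$, \eqref{eq:ids} and \eqref{eq:hoff} now give
\begin{equation}\label{eq:alpha}
\alpha_k-1=\frac{h_k+\alpha_kh_k^2}{\|p_k\|^2U_k}\le\frac{\chi D_k+\alpha_kD_k^2}{U_k}\le\frac{1+\alpha_k}4 .
\end{equation}
Hence $\alpha_k\le\frac53$, and so $\alpha_k^2-1\le4\log\alpha_k$.

\emph{Step 4: counting.} Let $N'=N+7\Gamma\chi\hat\xi$ and $E_k=\dist(u_k^\perp,N')$. Since $\hat\xi\in N$, we have $\alpha N'\subset N'$ for $\alpha\ge1$. Let $k\ge K$, so that $E_k\le D_k+7\Gamma\chi\le8\Gamma\chi$.

If $p_k$ is correct, then $u_{k+1}^\perp=\alpha_ku_k^\perp$ and $E_{k+1}\le\alpha_kE_k$. If $p_k$ is wrong, let $w$ be the projection of $u_k^\perp$ on $N'$. Then $\ps{\alpha_kw,p_k}\ge7\Gamma$, whereas $\ps{u_{k+1}^\perp,p_k}\le1+D_{k+1}\le4\Gamma$. Hence
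\[
\alpha_k^2E_k^2=\|u_{k+1}^\perp-\alpha_kw-\tau_kp_k^\perp\|^2\ge E_{k+1}^2+6\Gamma\tau_k\ge E_{k+1}^2+6\Gamma .
\]
Summing from $K$ to $k-1$, we obtain
\[
6\Gamma(M_k-M_K)\le E_K^2+\sum_{j=K}^{k-1}(\alpha_j^2-1)E_j^2\le64\Gamma^2\chi^2(1+4\log\Pi_k).
\]
With $M_K\le K$ and \eqref{eq:poly}, this gives $M_k\le C\chi^4\log(\chi(k+1))$ for all $k$. That proves the theorem for $k\ge\chi$. For $k<\chi$ it follows from $M_k\le k$.
\end{proof}

The bound holds for all $m$-sparse signals at once when the restricted isometry constant satisfies $\delta_{2m}\le0.6$. In that case \cite[Theorem 6.13]{FR13} gives $\|x_S\|_1\le\vartheta\|x_{S^c}\|_1+C\sqrt m\|\Phi x\|$ for all $x$, with an absolute $\vartheta<1$. So the indicator vector of $S$ is a subgradient of the right-hand side at $0$. The sum rule for subgradients provides $\xi$ as above, with $\|\xi\|\le C\sqrt m$. Therefore
\[
M_k\le C(m\Delta)^4\log(k+1),
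\]
whatever $n$ and $d$ are.

The same estimates determine the convergence rate.

\begin{Theorem}\label{th:rate}
Suppose that $\beta=\beta^*$ and (BP) holds, and let $\lambda_i=x^*(i)/\beta$. Then
\[
\frac14\Big(\sum_{i\in S}\lambda_i\|y-\beta\varphi_i\|\Big)^2\le\liminf_{k\to\infty}k\|r_k\|^2\le\limsup_{k\to\infty}k\|r_k\|^2\le\frac12\big(\beta^2-\|y\|^2\big).
\]
Moreover, each correct point is picked on a set of iterations of positive lower density.
\end{Theorem}

\begin{proof}
We keep the notation of the previous proof. Constants in $O(\cdot)$ may depend on $\Phi$ and $x^*$, and sums over $j$ run over $j<k$. By \eqref{eq:bounded} and \eqref{eq:alpha}, the sequences $u_j^L$, $H_j$ and $\tau_j$ are bounded, and $\alpha_j-1=O(1/j)$.

Let $A=\sum_j\tau_j\ge k$, and let $A_i$ be the part of this sum for which $v_j=\beta\varphi_i$. Project \eqref{eq:inv} on $L$ and sum. By Theorem~\ref{th:log},
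\[
\sum_{i\in S}A_i(y-\beta\varphi_i)=O(\log k),\qquad \sum_{i\in S}A_i=A+O(\log k).
\]
Since $\Phi_S$ is injective, $A_i=\lambda_iA+O(\log k)$. As $\tau_j$ is bounded, this proves the last statement.

At a correct step, $\|u_{j+1}^L\|^2=\alpha_j^2\|u_j^L\|^2+\tau_j(1-H_j)$. Summing gives $\sum_j\tau_jH_j=A+O(\log k)$. By \eqref{eq:ids},
\[
\|r_k\|^{-2}=U_0+\sum_j\tau_j(1+h_j)\sim2A,\qquad\sum_j\tau_j^2\|p_j\|^2=\sum_j\tau_j(1+H_j)\sim2A .
\]
The upper bound now follows from
\[
k\le\sum_j\tau_j\|p_j\|^2\sim A\sum_{i\in S}\lambda_i\|y-\beta\varphi_i\|^2=A\big(\beta^2-\|y\|^2\big).
\]
The lower bound follows from the Cauchy-Schwarz inequality:
\[
\Big(A\sum_{i\in S}\lambda_i\|y-\beta\varphi_i\|\Big)^2\sim\Big(\sum_j\tau_j\|p_j\|\Big)^2\le k\sum_j\tau_j^2\|p_j\|^2\sim2kA .\qedhere
\]
\end{proof}

The lower bound is positive because $m\ge2$. For $\beta<\beta^*$, (BP) prevents $r_k$ from tending to $0$. So the assumption $\beta>\|x^*\|_1$ of \cite{C18,C19} is necessary for exponential convergence of the residual to $0$, for every signal with $m\ge2$ covered there.

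It remains to show that the logarithm in Theorem~\ref{th:log} cannot be removed.

\begin{Proposition}\label{prop:ex}
There are a basis $\Phi$ of $\mathbb R^3$ and a $2$-sparse signal such that, for $\beta=\beta^*$, $M_k\ge(\frac12-o(1))\log_2k$.
\end{Proposition}

\begin{proof}
Let $a=187/64$ and $\beta=\sqrt{1+a^2}$. Define three unit atoms by
\[
\beta\varphi_1=(1,0,a),\qquad\beta\varphi_2=(-1,0,a),\qquad\beta\varphi_3=\big(\tfrac12,\tfrac1{16},a+\tfrac18\big).
\]
Take $x^*=(\beta/2,\beta/2,0)$, so that $y=(0,0,a)$. The atoms form a basis, so (BP) holds. The identities \eqref{eq:inv} and \eqref{eq:ids} do not depend on the scale. Let $c_k=u_k(2)/16+u_k(3)/8$. We prove by induction that, for $k\ge1$,
\begin{equation}\label{eq:ind}
c_k>0,\qquad u_k(2)\le0,\qquad|u_k(1)|\ge1 .
\end{equation}
The first step picks $\beta\varphi_3$, with $\gamma_0=a(a+\frac18)/\beta^2$. This gives $u_1(2)<0$ and $c_1\|r_1\|^2=a(8-a)/(256\beta^2)>0$. After any pick of $\beta\varphi_3$, the identity $\ps{u_{k+1},p_k}=1$ reads $u_{k+1}(1)=-2(1+c_{k+1})$. So \eqref{eq:ind} holds for $k=1$.

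Assume \eqref{eq:ind} at $k$. Then $u_k(3)>0$. The largest value of $\ps{u_k,v-y}$ over the correct points is $|u_k(1)|$. For the three points $-\beta\varphi_i$, the values are
\[
\mp u_k(1)-2au_k(3)\qquad\text{and}\qquad -\tfrac12u_k(1)-c_k-2au_k(3).
\]
These are smaller, so these points are not picked. A correct pick gives $c_{k+1}=\alpha_kc_k$, $u_{k+1}(2)\le0$ and $|u_{k+1}(1)|=1$.

If $\beta\varphi_3$ is picked, then $h_k=\frac12u_k(1)+c_k\ge|u_k(1)|$. Hence $c_k\ge\frac12|u_k(1)|\ge\frac12$ and $h_k\le2c_k$. Since $\|p_k\|^2\ge\frac14$, \eqref{eq:ids} gives $\tau_k\le16\alpha_kc_k$. Therefore
\[
c_{k+1}=\alpha_kc_k-\tfrac5{256}\tau_k\ge\tfrac12\alpha_kc_k .
\]
Also $u_{k+1}(2)\le0$ and $u_{k+1}(1)\le-2$. This completes the induction.

We have also shown that $\Pi_k=O(2^{M_k}c_k)$. The sequence $c_k=-\ps{u_k^\perp,y-\beta\varphi_3}$ is bounded, by \eqref{eq:hoff} and \eqref{eq:bounded}. Next, $u_k^L$ and $\tau_k$ are bounded, and $u_k^\perp/\Pi_k$ changes only at wrong steps, so $\|u_k\|=O(\Pi_k(1+M_k))$. Since $U_k$ grows at least linearly, we obtain $\sqrt k=O(2^{M_k}(1+M_k))$, which proves the proposition.
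\end{proof}

\end{document}
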